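# Wirtinger Flow in Almost Linear Time from Every Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $x\in\mathbb C^n$ from $m$ Gaussian intensities $y_r=|a_r^*x|^2$ by Wirtinger flow. Candès, Li and Soltanolkotabi proved that when $m\gtrsim n\log n$, this method reaches accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ iterations from every point of a small ball around $x$. Faster rates have since been proved along the trajectories issued from a spectral or a random start. We show that the same update, with an explicit schedule of step sizes, needs only $(\log n)^{O(\log\log n)}+O(\log(1/\epsilon))$ iterations from *every* start of bounded size having a constant correlation with $x$. The schedule is deliberately unstable: steps that obey the descent lemma need about $n^{1/3}$ iterations. If the largest intensities are discarded once at the outset, the guarantee holds with $m=O(n)$ and for all signals simultaneously.

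## 1 Introduction

Phase retrieval asks for a vector $x\in\mathbb C^n$ given
$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m.$$
Throughout, the $a_r$ are independent $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ vectors, and $A$ is the matrix with rows $a_r^*$. The global phase cannot be identified, so errors are measured by $\operatorname{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$.

Wirtinger flow (WF) is gradient descent on the quartic least-squares loss. The main theorem of Candès, Li and Soltanolkotabi [4, Theorem 3.3] makes two assertions for a fixed $x$ and $m\gtrsim n\log n$. A spectral method produces a point within $\|x\|/8$ of the solution set. From every such point, steps of size $c/n$ give relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ iterations.

The factor $n$ reflects a real feature of the loss, whose Hessian has norm of order $n^2/m$ at some points of this ball. Later work obtains fast rates either by changing the update or by showing that one particular trajectory avoids such points. Neither route improves the second assertion as it stands. That assertion is the one needed when the start comes from another algorithm, or depends on the data in an unknown way.

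We reduce the factor $n$ to an additive $n^{o(1)}$ by changing only the step sizes.

## 2 Algorithm: Wirtinger Flow with Nested Sweeps

### 2.1 The update

For a set of samples $\mathcal I\subset\{1,\dots,m\}$, put
$$f(z)=\frac1{2m}\sum_{r\in\mathcal I}\big(|a_r^*z|^2-y_r\big)^2,\qquad \nabla f(z)=\frac1m\sum_{r\in\mathcal I}\big(|a_r^*z|^2-y_r\big)a_ra_r^*z,$$
and iterate
$$z_{t+1}=z_t-\frac{\mu_{t+1}}{\|z_0\|^2}\nabla f(z_t).\tag{2.1}$$
When $\mathcal I$ contains all samples, this is the update of [4].

Write $\kappa=m/n$ and $\bar y=m^{-1}\sum_{r\le m} y_r$. The *spectral estimate* is a leading eigenvector of $Y=m^{-1}\sum_{r\in\mathcal I}y_ra_ra_r^*$, scaled to have norm $\sqrt{\bar y}$.

### 2.2 The learning parameters

Fix a small constant $\theta\in(0,1/3]$. A step has *level* $j$ if its learning parameter is $(1+\theta)^{-j}$, so higher levels mean shorter steps. Let $J=\lceil 2\log n/\log(1+\theta)\rceil$. For indices between $1$ and $J$, define lists of levels by concatenation:
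$$\mathsf P_j=(j)\,\mathsf C_{\lceil 5j/4\rceil},\qquad \mathsf S_b=\mathsf P_J\mathsf P_{J-1}\cdots\mathsf P_b,\qquad \mathsf C_\ell=\mathsf S_\ell\mathsf S_{\ell+1}\cdots\mathsf S_J.\tag{2.2}$$
Here $\mathsf C_\ell$ is empty for $\ell>J$, and the definition proceeds by downward induction. We call $\mathsf S_b$ a *sweep* and $\mathsf C_\ell$ a *cleanup*. Every entry of $\mathsf P_j$, $\mathsf S_j$ or $\mathsf C_j$ is at least $j$.

Let $\Lambda$ be the length of $\mathsf C_1$, which bounds the length of all these lists. Since $1+|\mathsf C_\ell|\le(J^2+1)(1+|\mathsf C_{\lceil5\ell/4\rceil}|)$, we have
$$\log n\le J\le\Lambda\le(J^2+1)^{1+\log_{5/4}J}=(\log n)^{O(\log\log n)}.\tag{2.3}$$
Let $j_*$ be the least level with $(1+\theta)^{-j_*}\le\Lambda^{-20}$. For large $n$ we have $j_*\le J$.

> **Algorithm 1 (nested sweeps).** Run (2.1) through the list $\mathsf S_{j_*}$ a total of $\Lambda^{22}$ times. Afterwards use $\mu_t=\theta$.

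The schedule does not depend on the data. Its first stage has length $T\le\Lambda^{23}$.

### 2.3 Why unstable steps help

This subsection is heuristic. Under a step of size $\nu$, the coordinate $u_r=a_r^*z$ evolves roughly as
$$u_r\leftarrow u_r\big(1-\nu|u_r|^2/\kappa\big)+\text{interference from the other samples}.$$
The step is stable for this coordinate when $|u_r|^2\lesssim\kappa/\nu$. Without interference, geometrically increasing steps would bring all coordinates down together. For an unfavorable $z$, however, the interference can hold a coordinate at height about $n^{1/6}$, and stability then forces $\nu\lesssim n^{-1/3}$.

Only a few coordinates can receive that much interference. We let them overshoot, and after each step we bring them back with much shorter steps. These shorter steps have their own exceptional coordinates, which explains the recursion. The level grows by a factor $5/4$ at each stage, so the recursion has depth $O(\log\log n)$.

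## 3 Main Results

### 3.1 Exact recovery from every warm start

**Definition 3.1.** For $K\ge2$, the set of warm starts is
$$\mathcal B_K(x)=\{z:\ \|z\|\le K\|x\|,\ \ |x^*z|\ge\|x\|^2/K\}.$$

It contains every $z$ with $\operatorname{dist}(z,x)\le(1-1/K)\|x\|$.

Below, $\theta,\gamma,c_0,c_1,C_0,n_0$ are positive constants depending only on $K$, and $n\ge n_0$. We assume $m\le n^2$; surplus samples can be ignored.

**Theorem 3.2.** *Fix $x\ne0$, let $m\ge c_0n\log n$, and use all samples. With probability at least $1-C_0/n^2$, the spectral estimate lies in $\mathcal B_K(x)$, and for every $z_0\in\mathcal B_K(x)$ Algorithm 1 obeys*
$$\operatorname{dist}(z_{T+\tau},x)\le\frac1n(1-c_1)^\tau\|x\|\quad\text{for all }\tau\ge0,\qquad\text{where }T\le(\log n)^{C_0\log\log n}.\tag{3.1}$$

The cost of $\epsilon$ accuracy thus drops from $O(mn^2\log(1/\epsilon))$ to $O(mn[n^{o(1)}+\log(1/\epsilon)])$, over a larger set of starts. The factor $\log n$ in $m$ serves only to bound $\max_ry_r$, as the next result shows.

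**Theorem 3.3.** *Let $m\ge c_0n$ and $\mathcal I=\{r:y_r\le\gamma\kappa\bar y\}$. With probability at least $1-C_0/n^2$, the conclusions of Theorem 3.2 hold simultaneously for all $x\neq0$.*

To put (3.1) in context, call a run of (2.1) *classical* if each effective step $\nu_t=\mu_{t+1}/\|z_0\|^2>0$ satisfies the usual hypothesis of the descent lemma,
$$\nu_t\max_{z\in[z_t,z_{t+1}]}\|\nabla^2f(z)\|\le1.\tag{3.2}$$
Here $\nabla^2f$ is the real derivative of $\nabla f$. The steps may be chosen adaptively, even with knowledge of $x$.

**Proposition 3.4.** *In the setting of Theorem 3.2, with probability at least $1-C_0/n^2$ there is a $z_0$ with $\operatorname{dist}(z_0,x)\le\|x\|/8$ from which every classical run needs at least $c_1n^{1/3}/\kappa^3$ iterations to halve the error.*

These results are asymptotic. We have not optimized the exponents, and we do not propose Algorithm 1 as a practical tuning. Nor do we claim $m=O(n)$ without discarding samples.

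### 3.2 Comparison with other non-convex schemes

The closest work is by Ma, Wang, Chi and Chen [14]. In the real model with $m\gtrsim n\log n$, they prove that WF needs $O(\log n\log(1/\epsilon))$ iterations from the spectral estimate. Chen, Chi, Fan and Ma [7] obtain $O(\log n+\log(1/\epsilon))$ iterations from an independent random start when $m\gtrsim n\log^{13}m$. For those starts and moderate $\epsilon$, these counts are smaller than ours.

Both proofs use leave-one-out sequences to keep every $|a_r^*z_t|$ small. This needs a fixed signal and a start that depends only weakly on each $a_r$. Our analysis has no such requirement, and it allows coordinates of order $\sqrt n$. To our knowledge, no bound of the form $n^{o(1)}$ was known for (2.1) over a whole ball of constant radius.

Chen and Candès [6] achieve $m=O(n)$ and $O(\log(1/\epsilon))$ iterations with a different loss, whose gradient is truncated afresh at every iterate. Discarding large intensities, as in Theorem 3.3, is taken from their initialization. It does not remove the large curvature, which comes from $|a_r^*z|$ rather than from $y_r$. Godeme et al. [9] keep the quartic loss but replace the update by mirror descent. The global geometry of this loss is studied in [15, 3]. Liu, Wang and Wu [13] show that, in the real model with all samples kept, one-point convexity near $x$ fails when $m=o(n\log n)$.

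Recursive schedules containing long steps appear in Agarwal, Goel and Zhang [1], Grimmer [11], and Altschuler and Parrilo [2], for quadratic or smooth convex functions. The gains there are at most polynomial. Davis, Drusvyatskiy and Jiang [8] alternate short and long steps near minimizers with fourth-order growth, and discuss increasing steps for a scalar quartic. We owe the general idea to this line of work. The recursion (2.2) and its analysis, which counts the unstable coordinates, appear to be new.

## 4 Proofs

### 4.1 Preliminaries

By homogeneity we take $\|x\|=1$, so that $1/K\le\|z_0\|\le K$. Set $L=\log n$ and $k_*=\lfloor n/L\rfloor$. The constants $c,C$ depend only on $K$. They are independent of $\theta$ until $\theta$ is fixed in Section 4.3, and $n$ is taken large last.

For a point $z$, write $u=Az$. For $r\in\mathcal I$ put
$$e_r=|u_r|^2-y_r,\qquad\varphi_r=e_ru_r,$$
and let both vanish off $\mathcal I$. Then $f=\|e\|^2/(2m)$ and $\nabla f=A^*\varphi/m$.

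We measure progress with a potential. Let $B=K^2+2\log K$ and $q_0=e^{-B-1}$. Let $\psi(q)=-\log q$ for $q\ge q_0$, extended below $q_0$ by its tangent line. Define
$$\Psi(z)=\|z\|^2-1+\psi(|x^*z|^2),\qquad\Omega=\{z:\Psi(z)\le B\}\supset\mathcal B_K(x).$$
On $\Omega$ we have $q:=|x^*z|^2\ge q_0$ and $\Psi=(\|z\|^2-q)+(q-1-\log q)$. Hence $\Psi\ge0$ everywhere, $\Omega$ is bounded, and
$$c\operatorname{dist}^2(z,x)\le\Psi(z)\le C\operatorname{dist}^2(z,x)\quad\text{on }\Omega.\tag{4.1}$$
The Wirtinger gradient $\nabla\Psi(z)=z-xx^*z/\max(|x^*z|^2,q_0)$ is globally Lipschitz. Therefore, for all $z$ and $d$,
$$\Psi(z-d)\le\Psi(z)-2\operatorname{Re}(d^*\nabla\Psi(z))+C\|d\|^2.\tag{4.2}$$

### 4.2 Concentration and its consequences

The next two lemmas are proved in Appendix A. They hold on one event of probability at least $1-C/n^2$, under the hypotheses of Theorem 3.3.

**Lemma 4.1.** *We have $\frac12I\preceq A^*A/m\preceq2I$. For every set $S$ of at most $2k_*$ rows,*
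$$\|A_SA_S^*-nI\|\le C\sqrt{n|S|L},$$
*and in particular $\|A_S\|\le C\sqrt n$.*

**Lemma 4.2.** *For every unit $x$, we have $y_r\le\kappa$ on $\mathcal I$ and $\|Y-I-xx^*\|\le1/4$. Moreover, for all $z\in\Omega$,*
$$\operatorname{Re}\big(\nabla\Psi(z)^*\nabla f(z)\big)\ge\tfrac12f(z),\qquad f(z)\ge c\operatorname{dist}^2(z,x).$$

The rest of the proof of Theorem 3.3 is deterministic. We first bound the interference, using the block decomposition of Candès, Romberg and Tao [5].

**Lemma 4.3.** *Let $E=AA^*-nI$. For all $\xi\in\mathbb C^m$ and $1\le|S|=k\le k_*$,*
$$\|(E\xi)_S\|\le C\sqrt{nL}\,\big(\|\xi\|_1+\sqrt k\,\|\xi\|\big).$$

*Proof.* Split the coordinates into blocks $T_1,T_2,\dots$ of size $k$ (the last possibly smaller), in decreasing order of $|\xi_r|$. Then $\sum_i\|\xi_{T_i}\|\le\|\xi\|+\|\xi\|_1/\sqrt k$. Lemma 4.1 applied to $S\cup T_i$ gives $\|E_{S,T_i}\|\le C\sqrt{nkL}$. ∎

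**Lemma 4.4.** *For $z,z'\in\Omega$ and $R^2\ge\kappa$,*
$$\|\varphi(z)\|_1/m\le C\sqrt{f(z)},\tag{4.3}$$
$$\|\nabla f(z)\|\le C\sqrt{Lf(z)}+C\sqrt n\,\|\varphi(z)\|/m,\tag{4.4}$$
$$\frac1m\sum_{r:|u_r(z)|\le R}|\varphi_r(z)|\le C\sqrt{f(z')}+C\big(\sqrt L+R/\sqrt\kappa\big)\|z-z'\|.\tag{4.5}$$
*If $\operatorname{dist}(z,x)\le1/n$, then also $\|\nabla f(z)\|^2\le Cf(z)$.*

*Proof.* Cauchy–Schwarz and $\|u\|\le C\sqrt m$ give (4.3).

Let $H(z)=\{r:|u_r|^2>C'L\}$. Any $k_*$ coordinates of $u$ have squared norm at most $Cn$, so $|H(z)|\le k_*$ when $C'$ is large. Off $H(z)$, use $|\varphi_r|\le C\sqrt L|e_r|$ and $\|A\|\le\sqrt{2m}$. On $H(z)$, use $\|A_{H(z)}\|\le C\sqrt n$. This proves (4.4).

For (4.5), put $\tilde e_r=\min(|u_r|^2,R^2)-y_r$ for $r\in\mathcal I$. The left side is at most $C\|\tilde e(z)\|/\sqrt m$. Since $y_r\le R^2$, we have $|\tilde e_r(z')|\le|e_r(z')|$. The difference $|\tilde e_r(z)-\tilde e_r(z')|$ is at most $2R|a_r^*(z-z')|$ on $H(z)\cup H(z')$, and at most $C\sqrt L|a_r^*(z-z')|$ elsewhere. By Lemma 4.1,
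$$\|\tilde e(z)-\tilde e(z')\|\le C(R\sqrt n+\sqrt{Lm})\|z-z'\|,$$
and (4.5) follows.

Finally, if $\operatorname{dist}(z,x)\le1/n$ then $|u_r|^2\le2y_r+C$. By Cauchy–Schwarz,
$$\|\nabla f\|^2\le2f\,\Big\|\frac1m\sum_{r\in\mathcal I}|u_r|^2a_ra_r^*\Big\|\le Cf.\qquad∎$$

### 4.3 General convergence analysis

Associate with level $j$ an effective step and a stability radius,
$$\eta_j=(1+\theta)^{-j}/\|z_0\|^2,\qquad R_j=\sqrt{\theta\kappa/\eta_j}.$$
Every level in use has $\eta_j\le K^2\Lambda^{-20}$, and hence $R_j^2\ge\kappa$. On $\Omega$, all coordinates satisfy $|u_r|\le C\sqrt n\le R_J$.

Consider one pass through $\mathsf S_{j_*}$, running from time $t_0$ to time $t_1\le t_0+\Lambda$, with $z_{t_0}\in\Omega$. The step from $z_t$ to $z_{t+1}$ has level $j(t)$ and size $\nu_t=\eta_{j(t)}$. Define
$$D_t=\sum_{t_0\le\tau<t}\nu_\tau f(z_\tau),\qquad p_t=\frac{\nu_t\sqrt n}m\|\varphi(z_t)\|,\qquad\omega_t^2=\frac{\nu_t^2n}{m^2}\sum_{r\in\mathcal I:\,|u_r(z_t)|>R_{j(t)}}|u_r(z_t)|^6.$$
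Thus $D_t$ is the progress made so far, and $\omega_t$ measures the overshoot of the unstable coordinates. We have $|\varphi_r|\le R_{j(t)}|e_r|$ when $|u_r|\le R_{j(t)}$, and $|\varphi_r|\le|u_r|^3$ otherwise. Hence
$$p_t^2\le2\theta\nu_tf(z_t)+\omega_t^2.\tag{4.6}$$

**Condition 4.5 (Overshoot condition).** We say that $OC(t)$ holds if $\omega_\tau^2\le\Lambda^{-2}D_\tau$ for all $t_0\le\tau<t$.

This condition takes the place of the local smoothness condition of [4].

**Lemma 4.6.** *Let $\theta$ be small enough and suppose $OC(t)$ holds. Then $z_{t_0},\dots,z_t\in\Omega$, and*
$$\Psi(z_t)\le\Psi(z_{t_0})-\tfrac12D_t,\qquad D_t\le2B,\qquad\sum_{t_0\le\tau<t}\big(p_\tau+\|z_{\tau+1}-z_\tau\|\big)\le C\sqrt{\Lambda D_t}.\tag{4.7}$$

*Proof.* By induction we may assume $z_\tau\in\Omega$ for $\tau<t$. For large $n$ we have $\nu_\tau L\le\theta$ and $\sum_{\tau<t}\omega_\tau^2\le D_t/\Lambda\le\theta D_t$. So (4.4) and (4.6) give
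$$\sum_{\tau<t}\big(p_\tau^2+\|z_{\tau+1}-z_\tau\|^2\big)\le C\theta D_t.$$
The last bound in (4.7) follows by Cauchy–Schwarz. Summing (4.2) and using Lemma 4.2 gives $\Psi(z_t)\le\Psi(z_{t_0})-(1-C\theta)D_t$. Take $C\theta\le1/2$. Then $z_t\in\Omega$, and $D_t\le 2B$ because $\Psi\ge0$. ∎

We impose one more constraint on $\theta$. If $\operatorname{dist}(z,x)\le1/n$ and $\nu=\theta/\|z_0\|^2$, then (4.2) and Lemmas 4.2 and 4.4 give, for small $\theta$,
$$\Psi(z-\nu\nabla f(z))\le\Psi(z)-(\nu-C\nu^2)f(z)\le(1-c\theta)\Psi(z).\tag{4.8}$$
We now fix $\theta$, and allow later constants to depend on it. In particular, $R_j\ge c\Lambda^{10}$ for every level in use.

The main step is the following lemma, proved in Section 4.4.

**Lemma 4.7.** *$OC(t_1)$ holds.*

**Proof of Theorem 3.3.** Let $z'$ be the iterate from which the pass takes its step of level $j_*$. Then $f(z')\le D_{t_1}/\eta_{j_*}\le C\Lambda^{20}D_{t_1}$. By Lemma 4.2 and (4.7),
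$$\operatorname{dist}(z_{t_0},x)\le\operatorname{dist}(z',x)+\|z'-z_{t_0}\|\le C\Lambda^{10}\sqrt{D_{t_1}}.$$
With (4.1) and (4.7), this yields $\Psi(z_{t_1})\le(1-c\Lambda^{-20})\Psi(z_{t_0})$. After $\Lambda^{22}$ passes,
$$\Psi(z_T)\le Be^{-c\Lambda^2}\le n^{-3}.$$
Every point with $\Psi\le n^{-3}$ has $\operatorname{dist}(z,x)\le1/n$. So (4.8) applies at all later steps, and (3.1) follows from (4.1) and (2.3).

Finally, a unit leading eigenvector $d$ of $Y$ satisfies $1+|x^*d|^2+\frac14\ge2-\frac14$. Since $\bar y\in[1/2,2]$, the spectral estimate lies in $\mathcal B_2(x)$. ∎

**Proof of Theorem 3.2.** For a fixed unit $x$, each $y_r$ is a standard exponential variable. If $\kappa\ge8L/\gamma$, then $\max_ry_r\le\gamma\kappa/2$ except with probability $me^{-\gamma\kappa/2}\le n^{-2}$. As $\bar y\ge1/2$, Theorem 3.3 then discards nothing. ∎

### 4.4 Proof of the overshoot condition

The condition $OC(t_0)$ is vacuous. Fix $t<t_1$, assume $OC(t)$, and write $D=D_t$. We must show that $\omega_t^2\le\Lambda^{-2}D$.

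A *stretch* $W$ is a set of consecutive steps of the pass, all completed by time $t$. Put
$$V(W)=\frac1m\sum_{\tau\in W}\nu_\tau\|\varphi(z_\tau)\|_1.$$
If all levels in $W$ are at least $b$, then (4.3) and Cauchy–Schwarz give
$$V(W)\le C\sqrt{\Lambda\eta_bD}.\tag{4.9}$$

#### 4.4.1 A sweep leaves few large coordinates

**Lemma 4.8.** *Suppose a stretch $W$ begins with a copy of $\mathsf S_b$ and has all levels at least $b$. There is a set $X(W)$ with*
$$|X(W)|\le CnL\,V(W)^2/R_b^2\tag{4.10}$$
*such that every $r\in\mathcal I\setminus X(W)$ has $|u_r|\le R_{b-1}$ from the end of that sweep through the end of $W$.*

*Proof.* Multiplying (2.1) by $A$ gives
$$u(z_{\tau+1})=u(z_\tau)-\frac{\nu_\tau}\kappa\varphi(z_\tau)-\frac{\nu_\tau}mE\varphi(z_\tau).\tag{4.11}$$
Let $\Xi_r=m^{-1}\sum_{\tau\in W}\nu_\tau|(E\varphi(z_\tau))_r|$ be the total interference at coordinate $r$, and set $X(W)=\{r:\Xi_r>\theta R_b/4\}$.

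If $S\subset X(W)$ has $k\le k_*$ elements, then Lemma 4.3 and (4.7) give
$$\tfrac14\theta R_b\sqrt k\le\|\Xi_S\|\le C\sqrt{nL}\,V(W)+C\sqrt{kL\Lambda}.$$
Since $R_b\ge c\Lambda^{10}$, the last term can be absorbed on the left. Thus $k\le CnLV(W)^2/R_b^2$. By (4.9) this bound is at most $CnL\Lambda\eta_b^2<k_*$. So $X(W)$ has fewer than $k_*$ elements, and taking $S=X(W)$ proves (4.10).

Now let $r\in\mathcal I\setminus X(W)$. Because $\theta\le1/3$, the map $s\mapsto s(1-\eta_js^2/\kappa)$ is increasing on $[0,R_j]$, with final value $(1-\theta)R_j$. Suppose step $\tau$ has level $j$ and $|u_r(z_\tau)|\le R_j$. Then (4.11) and $y_r\le\kappa$ give
$$|u_r(z_{\tau+1})|\le\min\{|u_r(z_\tau)|,(1-\theta)R_j\}+\varepsilon_\tau,\tag{4.12}$$
where $\varepsilon_\tau=\eta_{j(\tau)}R_{j(\tau)}+m^{-1}\nu_\tau|(E\varphi(z_\tau))_r|$. As $\eta_jR_j$ decreases with $j$,
$$\sum_{\tau\in W}\varepsilon_\tau\le\Lambda\eta_bR_b+\theta R_b/4\le\theta R_b/2.$$

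Assume $|u_r|\le R_j$ at the start of the factor $\mathsf P_j$ of the initial sweep, which is true for $j=J$. After the first step of $\mathsf P_j$, and for as long as the following steps of $W$ have level at least $j$, repeated use of (4.12) gives
$$|u_r|\le(1-\theta)R_j+\theta R_b/2\le(1-\theta/2)R_j\le R_{j-1}.$$
Each use is legitimate because this bound is below $R_i$ for all $i\ge j$. For $j>b$ we obtain the assumption for $\mathsf P_{j-1}$. For $j=b$ we obtain the claim. ∎

#### 4.4.2 A cleanup controls their sixth moment

**Lemma 4.9.** *At the end of a stretch that is a copy of $\mathsf C_\ell$,*
$$\frac n{m^2}\sum_{r\in\mathcal I:\,|u_r|>R_\ell}|u_r|^6\le C\Lambda^6D/\eta_\ell.$$

*Proof.* If $\ell>J$ the sum is empty. Otherwise, for $\ell\le b\le J$, let $W_b$ be the final portion $\mathsf S_b\cdots\mathsf S_J$ of the stretch. Write $V_b=V(W_b)$ and $X_b=X(W_b)$. We claim that
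$$V_b\le\Gamma\eta_b,\qquad\text{where }\Gamma=\Lambda^2\sqrt{D/\eta_\ell}.\tag{4.13}$$
For $b=\ell$ this follows from (4.9). Suppose it holds for $\ell,\dots,b$, with $b<J$. By (4.10),
$$|X_i|\le CnL\Gamma^2\eta_i^2/R_i^2\qquad(\ell\le i\le b).\tag{4.14}$$
For each such $i$, the stretch $W_{b+1}$ lies in $W_i$ and comes after its first sweep. So throughout $W_{b+1}$ we have $|u_r|\le R_{i-1}$ for all $r\in\mathcal I\setminus X_i$. The step sizes in $W_{b+1}$ sum to at most $\Lambda\eta_b$. We bound $V_{b+1}$ by covering $\mathcal I$ with three groups.

*(i) Coordinates outside $X_\ell$.* These satisfy $|u_r|\le R_\ell$. Apply (4.5) with $R=R_\ell$, taking for $z'$ the iterate from which the sweep $\mathsf S_\ell$ took its step of level $\ell$. Then $f(z')\le D/\eta_\ell$, and $\|z_\tau-z'\|\le C\sqrt{\Lambda D}$ by (4.7). Also $\sqrt L+R_\ell/\sqrt\kappa\le C\eta_\ell^{-1/2}$. The contribution is at most
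$$C\Lambda\eta_b\sqrt{\Lambda D/\eta_\ell}=C\Lambda^{-1/2}\,\Gamma\eta_b.$$

*(ii) Coordinates in $X_i\setminus X_{i+1}$ for some $\ell\le i<b$.* These satisfy $|u_r|\le R_i$, hence $|\varphi_r|\le R_i^3$. By (4.14) and $\Gamma\sqrt{\eta_\ell}\le C\Lambda^2$,
$$|X_i|R_i^3/m\le CL\Gamma^2\eta_i^{3/2}\le CL\Lambda^2\eta_\ell\Gamma.$$
There are at most $J$ values of $i$, and $J,L\le\Lambda$. The contribution is at most $C\Lambda^5\eta_\ell\,\Gamma\eta_b\le C\Lambda^{-15}\,\Gamma\eta_b$.

*(iii) Coordinates in $X_b$.* By Cauchy–Schwarz, (4.7) and (4.14), the contribution is at most
$$\sqrt{|X_b|/n}\sum_{\tau\in W_{b+1}}p_\tau\le C\sqrt{L\Lambda}\,\Gamma\eta_b/R_b\le C\Lambda^{-9}\,\Gamma\eta_b.$$

For large $n$, the three contributions total at most $\Gamma\eta_b/2\le\Gamma\eta_{b+1}$. This proves (4.13), and therefore (4.14) for all $\ell\le i\le J$.

At the end of the stretch, a coordinate $r\in\mathcal I$ with $|u_r|>R_\ell$ satisfies $R_{i-1}<|u_r|\le R_i$ for some $\ell<i\le J$. It must then belong to $X_i$. Using $\eta_iR_i^2=\theta\kappa$, the sum in the lemma is at most
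$$\frac n{m^2}\sum_i|X_i|R_i^6\le\frac{CL\Gamma^2}{\kappa^2}\sum_i\eta_i^2R_i^4\le CJL\Gamma^2\le C\Lambda^6D/\eta_\ell.\qquad∎$$

#### 4.4.3 Closing the induction

Let $j=j(t)$. If $j=J$, then $\omega_t=0$. Otherwise, by (2.2), step $t$ is the first entry of a factor $\mathsf P_j$ in some sweep. It is therefore immediately preceded by a copy $W$ of $\mathsf S_{j+1}$. This copy ends with $\mathsf C_\ell$, where $\ell=\lceil5(j+1)/4\rceil$, so that $\eta_\ell\ge c\eta_j^{5/4}$.

By Lemma 4.8, every coordinate counted in $\omega_t$ belongs to $X(W)$. By (4.9) and (4.10),
$$|X(W)|\le Cn\Lambda^2\eta_jD/R_j^2.$$
We use this count for the coordinates of modulus at most $R_\ell$, and Lemma 4.9 for the others:
$$\begin{aligned}\omega_t^2&\le\eta_j^2\Big(\frac n{m^2}|X(W)|R_\ell^6+\frac{C\Lambda^6D}{\eta_\ell}\Big)\le C\Big(\Lambda^2\frac{\eta_j^4}{\eta_\ell^3}+\Lambda^6\frac{\eta_j^2}{\eta_\ell}\Big)D\\&\le C\big(\Lambda^2\eta_j^{1/4}+\Lambda^6\eta_j^{3/4}\big)D\le C\Lambda^{-3}D.\end{aligned}$$
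For large $n$ this is at most $\Lambda^{-2}D$. Hence $OC(t+1)$ holds, and Lemma 4.7 follows. ∎

### 4.5 Proof of the lower bound for classical steps

We prove Proposition 3.4 by choosing a start at which the first coordinate receives large interference. We may assume $n^{1/3}\ge\kappa^3$, since otherwise the claim is trivial.

Let $d=a_1/\|a_1\|$ and $v_r=a_r^*x$. With probability $1-C/n^2$, the following hold: Lemmas 4.1 and 4.2 with all samples kept, $|x^*d|^2\le1/2$, and $|v_r|,|a_r^*d|\le C\sqrt L$ for all $r\ge2$. In particular $n/2\le\|a_r\|^2\le2n$ for all $r$.

Let $F(z)=m^{-1}\sum_{r\ge2}\varphi_r(z)a_r$. Its derivative at $x$ is the real-linear map
$$\mathcal Hh=\frac2m\sum_{r\ge2}\operatorname{Re}(\bar v_ra_r^*h)\,v_ra_r.$$
This map is symmetric for the real inner product, and $\|\mathcal H\|\le2\|Y\|\le6$. With $w=Ah$, we have $\varphi_r(x+h)=2\operatorname{Re}(\bar v_rw_r)v_r+|w_r|^2v_r+e_rw_r$. Therefore
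$$|d^*(F(x+h)-\mathcal Hh)|\le CL\big(\|h\|^2+\|h\|\sqrt{f(x+h)}\big).\tag{4.15}$$

*The start.* Let $\Pi$ be the projection onto $\{x,a_1\}^\perp$, and set
$$\zeta=\Pi\mathcal Hd=\frac1m\sum_{r\ge2}\chi_r\Pi a_r,\qquad\chi_r=2\operatorname{Re}(\bar v_ra_r^*d)v_r.$$
Given $a_1$, the $\Pi a_r$ are independent standard Gaussian vectors in the range of $\Pi$, and they are independent of the $\chi_r$. The $|\chi_r|^2$ are i.i.d. with mean at least $2$ and bounded second moment. So $\sigma^2:=m^{-2}\sum_r|\chi_r|^2\ge1/m$ with probability $1-e^{-cm}$.

Conditionally on the $\chi_r$, the vector $\zeta/\sigma$ is standard Gaussian in that range. With probability $1-C/n^2$, we thus have
$$\|\zeta\|^2\ge\frac{\sigma^2n}2\ge\frac1{2\kappa},\qquad|a_r^*\zeta|\le\frac{2|\chi_r|}\kappa+C\sigma\sqrt{nL}\le CL^{3/2}\|\zeta\|\quad(r\ge2).$$
For the second bound, separate the $r$th summand of $\zeta$ and condition on $a_r$.

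Take $\rho=\kappa^{-2}$ and $z_0=x+h_0$, where $h_0=\rho\zeta/\|\zeta\|$. Then $\operatorname{dist}(z_0,x)=\rho$. Since $\|Ah_0\|_\infty\le C$, we have $f(z_0)\le C\rho^2$. By symmetry of $\mathcal H$,
$$\operatorname{Re}(d^*\mathcal Hh_0)=\rho\|\zeta\|\ge\rho/\sqrt{2\kappa}.$$

*The run.* Under (3.2), each step lowers $f$ by at least $\nu_t\|\nabla f(z_t)\|^2$. Hence $f(z_t)\le C\rho^2$ and $\|z_t-z_0\|^2\le C\rho^2\sum_{\tau<t}\nu_\tau$. As long as $\sum_{\tau<t}\nu_\tau\le c'/\kappa$, with $c'$ a small constant, (4.15) then gives
$$\operatorname{dist}(z_t,x)>\rho/2,\qquad|a_1^*F(z_t)|\ge c\rho\sqrt{n/\kappa}.$$

Testing the Hessian on $d$ gives $\|\nabla^2f(z)\|\ge|u_1(z)|^2/(2\kappa)-3$. By (3.2), $|u_1|$ is at most $U=\sqrt{2\kappa(3+1/\nu_t)}$ at both $z_t$ and $z_{t+1}$. Applying $a_1^*$ to (2.1), we get
$$|a_1^*F(z_t)|\le2U/\nu_t+2U^3/\kappa\le C\sqrt\kappa\,(1+1/\nu_t)^{3/2}.$$
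The two bounds on $|a_1^*F(z_t)|$ force $\nu_t\le C\kappa^2n^{-1/3}$. So at least $cn^{1/3}/\kappa^3$ steps are needed before their sum exceeds $c'/\kappa$. ∎

## Appendix A: Expectations and deviations

### A.1 Proof of Lemma 4.1

An $N\times k$ matrix $M$ of independent standard complex Gaussians satisfies
$$\|M^*M-NI\|\le C\big(\sqrt{N(k+s)}+k+s\big)$$
with probability at least $1-2e^{-s}$. This is [16, Theorem 4.6.1], whose net argument applies unchanged over $\mathbb C$.

Taking $M=A$ and $s=n$ gives the first claim. For the second, take $M=A_S^*$ and $s=5|S|L$. There are at most $n^{2k}$ sets of size $k$, so a union bound costs $C/n^3$.

We record one more consequence. Taking $s=n+2k\log(em/k)$ for each set of size $k$, we obtain, with probability $1-Ce^{-n}$,
$$\|A_S\|^2/m\le C\big(\kappa^{-1}+(|S|/m)^{3/4}\big)\qquad\text{for all }S.\tag{A.1}$$

### A.2 Proof of Lemma 4.2

Take $\gamma\le1/2$. Since $\bar y\le2$, we have $y_r\le2\gamma\kappa\le\kappa$ on $\mathcal I$. The constants below do not depend on $\gamma$.

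**A one-sided bound.** We argue as in the small-ball method [12]. Let $\mathcal G$ consist of the functions $G(a)=Q(a^*b_1,a^*b_2)$, where $b_1,b_2\in\mathbb C^n$ and $Q$ is a real polynomial of degree at most $4$ in the real and imaginary parts of its arguments.

For fixed $a$, the condition $G(a)>s$ is one polynomial inequality of degree at most $5$ in $O(n)$ real parameters. Such sets form a class of VC dimension $O(n)$ [10, Theorem 2.2]. For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{v/m}$ [16, Theorem 8.3.23]. By the bounded differences inequality, with probability $1-e^{-n}$,
$$\sup_{G\in\mathcal G,\ s\in\mathbb R}\Big|\frac1m\#\{r:G(a_r)>s\}-\mathbb P(G(a)>s)\Big|\le C\kappa^{-1/2}.\tag{A.2}$$

Put $\delta=C\kappa^{-1/2}+e^{-\gamma\kappa/2}$. By (A.2) and $\bar y\ge1/2$, at most $\delta m$ samples are discarded, whatever $x$ is. Suppose $G\in\mathcal G$ is nonnegative and $\mathbb EG^2\le C\rho^4$. Integrating (A.2) over $0\le s\le\rho^2/\sqrt\delta$ gives
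$$\frac1m\sum_{r\in\mathcal I}G(a_r)\ge\mathbb E\min(G,\rho^2/\sqrt\delta)-2\sqrt\delta\rho^2\ge\mathbb EG-C\sqrt\delta\,\rho^2.\tag{A.3}$$

**The matrix $Y$.** For a unit vector $d$, take $G=|a^*x|^2|a^*d|^2$, whose mean is $1+|x^*d|^2$. Then (A.3) bounds $d^*Yd$ from below.

For the upper bound, let $S=\{r\in\mathcal I:G(a_r)>\delta^{-1/2}\}$. By (A.2), we have $|S|\le C\delta m$, and the samples outside $S$ contribute at most $\mathbb EG+\sqrt\delta$.

Put $S_s=\{r\in S:y_r>s\}$ and $\pi_s=|S_s|/m$. By (A.1), $s\pi_s\le C(\kappa^{-1}+\pi_s^{3/4})$. Hence $\pi_s\le C(\kappa s)^{-1}+C\min(\delta,s^{-4})$. Using (A.1) again,
$$\frac1m\sum_{r\in S}y_r|a_r^*d|^2\le\int_0^{2\gamma\kappa}\frac{\|A_{S_s}\|^2}m\,ds\le C\gamma+C\int_0^\kappa\pi_s^{3/4}\,ds\le C(\gamma+\sqrt\delta).$$
Thus, for all unit $x$,
$$\|Y-I-xx^*\|\le C(\gamma+\sqrt\delta).\tag{A.4}$$

**Curvature.** Let $z\in\Omega$, and choose its phase so that $\alpha=x^*z>0$. Put $h=z-x$, $\rho=\|h\|=\operatorname{dist}(z,x)$ and $\beta=1-1/\alpha$. Then $|\beta|\le C\rho$ and $\nabla\Psi(z)=h+\beta x$.

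Let $h'=(\beta-1)h+\beta x$, so that $\|h'\|\le C\rho$. Define
$$e(a)=|a^*z|^2-|a^*x|^2,\qquad g(a)=e(a)\operatorname{Re}\big(\overline{a^*\nabla\Psi(z)}\;a^*z\big)=e(a)^2+e(a)\operatorname{Re}\big(\overline{a^*x}\;a^*h'\big).$$
Then $\operatorname{Re}(\nabla\Psi^*\nabla f)=m^{-1}\sum_{r\in\mathcal I}g(a_r)$. The identity $\mathbb E\,|a^*b|^2aa^*=\|b\|^2I+bb^*$ gives
$$\mathbb Eg=2(\|z\|^2-1)^2+(\|z\|^2-\alpha^2),\qquad\mathbb Ee^2=2(\|z\|^2-1)^2+2(\|z\|^2-\alpha^2).$$
So $\mathbb Eg\ge\frac12\mathbb Ee^2$. Also $\mathbb Ee^2\ge c\rho^2$, because $\rho^2=(\|z\|^2-\alpha^2)+(\alpha-1)^2$ and $\Omega$ is bounded.

The function $G=g-\frac14e^2+|a^*x|^2|a^*h'|^2$ belongs to $\mathcal G$ and satisfies $\mathbb EG^2\le C\rho^4$. It is nonnegative, since $\frac34e^2+es+s^2\ge0$ for real $s$. By (A.3) and (A.4),
$$\operatorname{Re}(\nabla\Psi^*\nabla f)-\tfrac12f=\frac1m\sum_{r\in\mathcal I}G(a_r)-h'^*Yh'\ge\tfrac14\mathbb Ee^2-C(\gamma+\sqrt\delta)\rho^2.$$
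Applying (A.3) to $e^2$ gives $2f(z)\ge\mathbb Ee^2-C\sqrt\delta\rho^2$.

Choose $\gamma$ small, and then $c_0$ so large that $\delta$ is small. The last two bounds and (A.4) prove the lemma. ∎
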